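# Comparisons Are Near-Optimal for Optimizing Star-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth functions, an oracle that only compares two function values is known to be about as useful as one that evaluates them, because comparisons of nearby points reveal the gradient direction. We show that the same holds for a nonconvex class that has no gradients to reveal. A function $f\colon\mathbb R^n\to\mathbb R$ is star-convex if the convexity inequality holds between a fixed minimizer and every other point; it need not be continuous. Lee and Valiant minimized such functions with polynomially many evaluations. We determine the exponent and show that evaluations are unnecessary. We give a polynomial-time algorithm that finds an $\epsilon$-optimal point with $\tilde O(n^3)$ comparisons and polylogarithmic dependence on $1/\epsilon$. We also prove that every randomized algorithm needs $\Omega(n^3/\log n)$ exact evaluations at inverse-polynomial accuracy. Our algorithm is a two-sample evolution strategy with covariance matrix adaptation.

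## 1 Introduction

Many objectives in machine learning are available only as black boxes, and often even their values are not used. Human feedback typically consists of preferences between two alternatives (Ouyang et al., 2022). Evolution strategies, which are among the most widely used black-box optimizers, keep only the ranking of their samples (Hansen & Ostermeier, 2001; Glasmachers et al., 2010).

Zhang & Li (2024) proposed that little is lost in this way. They estimated gradient directions of smooth functions by comparisons and matched the dimension dependence of the best methods that use evaluations. Their argument needs the function to be nearly linear at small scales. This leaves open whether comparisons are powerful in themselves, or only as a substitute for finite differences.

In this paper we study this question for star-convex functions (Nesterov & Polyak, 2006). Lee & Valiant (2016) showed that they can be minimized in polynomial time with no continuity assumption. Their algorithm averages logarithms of function values, so it depends on exactly the information that comparisons discard. The comparison oracle is

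$$O_f^{\rm Comp}(\mathbf x,\mathbf y)=\begin{cases}1&\text{if } f(\mathbf x)\ge f(\mathbf y),\\-1&\text{if } f(\mathbf x)\le f(\mathbf y),\end{cases}$$

with ties answered arbitrarily. A function $f$ with minimum $f^*=f(\mathbf x^*)$ is *star-convex about* $\mathbf x^*$ if

$$f(\mathbf x^*+t(\mathbf x-\mathbf x^*))-f^*\le t\,(f(\mathbf x)-f^*)\qquad\forall\,\mathbf x\in\mathbb R^n,\ t\in[0,1].\tag{1}$$

Every convex function with a minimizer is star-convex. So is every nonnegative function that is positively homogeneous of degree one about $\mathbf x^*$, however erratically it depends on the direction.

**Problem 1** (Star-convex optimization). *We are given $R>0$, $B\ge\epsilon>0$, and oracle access to a Borel function $f\colon\mathbb R^n\to\mathbb R$. The function is star-convex about an unknown $\mathbf x^*\in\mathbb B_R(\mathbf 0)$, and $f-f^*\le B$ on $\mathbb B_{2R}(\mathbf 0)$. The goal is to output an $\epsilon$-optimal point, i.e., a point $\mathbf x$ with $f(\mathbf x)\le f^*+\epsilon$.*

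Our main results are the following.

- Theorem 2 solves Problem 1 with $O(n^3\log^5(2nB/\epsilon))$ comparisons, using $O(n^2)$ arithmetic operations per iteration.
- Theorem 3 shows that if $B/\epsilon\ge n^{12}$, every randomized algorithm needs $\Omega(n^3/\log n)$ queries, even when each query returns the exact value of $f$ and $f$ is continuous.

Thus **for star-convex functions, a comparison is worth as much as an exact function value, up to logarithmic factors**. For $n^{12}\le B/\epsilon\le n^{O(1)}$, both query complexities are $\tilde\Theta(n^3)$. Convex functions can be minimized with $\tilde O(n^2)$ evaluations (Lee et al., 2018), so star-convex optimization is harder than convex optimization by a factor $\tilde\Omega(n)$.

The closest earlier result is that of Lee & Valiant (2016), whose bound is a polynomial of unspecified degree and whose oracle returns values. We know of no earlier polynomial bound for Problem 1 with comparisons, and no earlier cubic upper or lower bound with evaluations. Comparison-based guarantees have been developed under smoothness or convexity assumptions (Jamieson et al., 2012; Bergou et al., 2020; Karabag et al., 2021; Zhang & Li, 2024). Recent advances cover acceleration (Richtárik & Mahran, 2026), stationary points (Wang et al., 2026), and preferences with regular level sets (Scheinberg & Xiong, 2026).

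Our algorithm is a two-sample version of the exponential natural evolution strategy of Glasmachers et al. (2010), a close relative of CMA-ES. We make two changes: the step of the mean is multiplied by a scalar that is typically close to 1, and each sample receives a perturbation of random scale. Linear convergence of CMA-ES has been proved for increasing transformations of convex quadratics (Gissler, 2024). As far as we know, Theorem 2 is the first polynomial bound for a covariance-adapting evolution strategy on general convex functions.

**Techniques.** Our starting point is Theorem 1, an inequality satisfied by a single comparison of two random points. Contracting a sample toward $\mathbf x^*$ lowers $\ln(f-f^*)$ at unit rate. This logarithm has a short effective range, so the contraction also lowers the *rank* of the sample at a definite rate. We weight this effect by a linear function that depends on $\mathbf x^*$ and integrate by parts. The result is a quadratic inequality in $\mathbf x^*$. It says that the usual updates of the mean and covariance increase the log-density that an inflated copy of the search distribution assigns to $\mathbf x^*$.

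Differentiating a Gaussian average along the contraction, and varying the blur over many scales to handle thin directions, are ideas of Lee & Valiant (2016). Sampling from a shrunken copy of a distribution that tracks the minimizer comes from bandit convex optimization (Bubeck et al., 2017). Lattimore & György (2023) and Fokkema et al. (2024) update a Gaussian by quadratic surrogates, using function values and convexity. Theorem 1 removes the need for both.

For the lower bound, we hide the minimizer in a thin tube around the graph of a random matrix, an idea used by Rajaraman (2026) for convex bandits. Star-convexity gives us two further tools. We can build noise into a deterministic function, one value per ray. We can also measure distance to the tube by a quasi-norm in which each row of the matrix has influence only $O(\log n/n)$. Finding one direction along the tube then costs about $n^2$ queries, and $\Omega(n)$ directions are needed.

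**Open questions.**

- Our hard functions have no controlled modulus of continuity. What is the complexity for star-convex functions with a polynomially bounded Lipschitz constant?
- What is the optimal dependence on $\log(1/\epsilon)$?
- Does Theorem 2 extend to CMA-ES with step-size control and evolution paths?

**Notations.** Bold letters denote vectors, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B_R(\mathbf x)$ is a closed ball. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2nB/\epsilon)$. We set $\operatorname{sgn}(0)=0$. Algorithms are measurable, use exact real arithmetic, and may draw uniform and Gaussian samples.

## 2 Estimation of Progress by Comparisons

In Sections 2 and 3 we normalize $R=1$ and $f^*=0$. We also redefine

$$f(\mathbf x)=B\|\mathbf x\|^2\qquad\text{for }\|\mathbf x\|>2.\tag{2}$$

By Lemma 6, this preserves star-convexity and requires no additional queries. We fix

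$$\Lambda=8+\ln\frac B\epsilon,\quad \gamma=\frac{1}{2^{11}\Lambda},\quad K=\frac2\gamma,\quad D=16n(K+\ln n),\quad \lambda=\frac1{16D\ln D}.\tag{3}$$

In particular, $D\ge 32n/\gamma\ge2^{19}$ and $\lambda n\le\lambda D\le1/16$.

A *state* is a pair $(\boldsymbol\mu,A)$ of a vector and an invertible matrix. Algorithm 1 draws a sample from a state.

> **Algorithm 1:** Sample$(\boldsymbol\mu,A)$
>
> 1. Draw $\mathbf z,\boldsymbol\xi\sim N(\mathbf 0,I)$ and $u\sim\mathrm{Uniform}[0,K]$ independently.
> 2. Set $\boldsymbol\zeta\leftarrow e^{-u}\boldsymbol\xi/(6\sqrt n)$ and $\mathbf x\leftarrow\boldsymbol\mu+A\mathbf z+\boldsymbol\zeta$.
> 3. **Return** $(\mathbf x,\mathbf z)$.

We first show that, whatever the state, a constant fraction of the samples are $\epsilon$-optimal or have logarithmic values in a short range.

**Lemma 1.** *For every state there is a union $\mathcal I$ of two intervals, of total length at most $\Lambda$, such that*

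$$\Pr[f(\mathbf x)\le\epsilon\ \text{ or }\ \ln f(\mathbf x)\in\mathcal I]\ge1/8.$$

*Proof.* Let $\mathbf y=\boldsymbol\mu+A\mathbf z$ and $r^2=\mathbb E\|\mathbf y\|^2$. Each coordinate is Gaussian, so $\mathbb Ey_i^4\le3(\mathbb Ey_i^2)^2$. The Cauchy–Schwarz inequality then gives $\mathbb E\|\mathbf y\|^4\le3r^4$, and the Paley–Zygmund inequality gives $\Pr[\|\mathbf y\|\ge r/2]\ge3/16$. By Markov's inequality, each of the events $\|\mathbf y\|>6r$ and $\|\boldsymbol\zeta\|>1$ has probability at most $1/36$. Hence, with probability at least $1/8$,

$$r/2\le\|\mathbf y\|\le6r\qquad\text{and}\qquad\|\boldsymbol\zeta\|\le1.$$

Suppose this holds and $f(\mathbf x)>\epsilon$. If $\|\mathbf x\|\le2$, then $\ln f(\mathbf x)\in[\ln\epsilon,\ln B]$. Otherwise $\|\boldsymbol\zeta\|\le\|\mathbf x\|/2$, so $\|\mathbf x\|\in[r/3,12r]$. By (2), $\ln f(\mathbf x)$ then lies in a fixed interval of length $2\ln36<8$. □

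Call a state *rich* if $\Pr[f(\mathbf x)\le\epsilon]>1/32$. Let $\mathbf v=A^{-1}(\mathbf x^*-\boldsymbol\mu)$ be the position of the minimizer in the coordinates of the state, and define

$$M=\mathbf z\mathbf z^\top-I,\qquad \kappa=1-\lambda(\|\mathbf z\|^2-n-1),\qquad Q=\kappa\langle\mathbf v,\mathbf z\rangle+\lambda\,\mathbf v^\top M\mathbf v-\operatorname{tr}M.\tag{4}$$

**Theorem 1.** *Suppose that a state is not rich and that $\lambda\|\mathbf v\|^2\le D$. Let $(\mathbf x,\mathbf z)$ and $(\mathbf x',\mathbf z')$ be independent samples, and let $s=\operatorname{sgn}(f(\mathbf x)-f(\mathbf x'))$. Then*

$$\mathbb E[sQ]\le-\gamma\qquad\text{and}\qquad\mathbb E[Q^2]\le4D/\lambda.$$

*Proof.* We begin with the second moment. Weighting the $\chi^2_n$ density by its argument gives the $\chi^2_{n+2}$ density after normalization. Together with rotation invariance, this yields

$$\mathbb E[\kappa^2\langle\mathbf v,\mathbf z\rangle^2]=\|\mathbf v\|^2\big((1-\lambda)^2+2\lambda^2(n+2)\big)\le\|\mathbf v\|^2.$$

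Since $\lambda\|\mathbf v\|\le\sqrt{\lambda D}\le1/4$, the triangle inequality gives

$$\sqrt{\mathbb EQ^2}\le\|\mathbf v\|+\sqrt2\,\lambda\|\mathbf v\|^2+\sqrt{2n}\le2\sqrt{D/\lambda}.$$

For the first claim, define the weight $\psi(\mathbf z)=\max\{1+\lambda\langle\mathbf v,\mathbf z\rangle,0\}$. The centered Gaussian $\lambda\langle\mathbf v,\mathbf z\rangle$ has variance at most $1/(16\ln D)$, so

$$\Pr[\psi<1/2]\le D^{-2},\qquad\Pr[\psi=0]\le D^{-8},\qquad\mathbb E\psi\le2.\tag{5}$$

For $t>0$, let $\mathbf x^{(t)}=\mathbf x^*+e^{-t}(\mathbf x-\mathbf x^*)$ and

$$J(t)=\mathbb E\Big[\psi(\mathbf z)\Big(\operatorname{sgn}\big(f(\mathbf x)-f(\mathbf x')\big)-\operatorname{sgn}\big(f(\mathbf x^{(t)})-f(\mathbf x')\big)\Big)\Big].$$

We estimate $J(t)/t$ from both sides as $t\downarrow0$.

*Lower estimate.* By (1), $f(\mathbf x^{(t)})\le e^{-t}f(\mathbf x)$. So the difference of signs is nonnegative, and it equals 2 when $e^{-t}f(\mathbf x)<f(\mathbf x')<f(\mathbf x)$.

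Call a sample *good* if $\psi(\mathbf z)\ge1/2$ and $\ln f(\mathbf x)\in\mathcal I$. By Lemma 1 and (5), a sample is good with probability at least $\frac18-\frac1{32}-\frac1{32}=\frac1{16}$. Cover $\mathcal I$ by at most $\Lambda/t+2$ disjoint half-open intervals of length at most $t$. By the Cauchy–Schwarz inequality, with probability at least $16^{-2}/(\Lambda/t+2)$ both samples are good and their logarithmic values fall in the same interval. Ties at a positive value have probability zero (Lemma 7). By symmetry, $f(\mathbf x')<f(\mathbf x)$ on half of this event, and there the integrand of $J(t)$ is at least 1. Therefore

$$\liminf_{t\downarrow0}\frac{J(t)}t\ge\frac1{512\Lambda}=4\gamma.\tag{6}$$

*Upper estimate.* Define

$$F(\mathbf x)=\mathbb E_{\mathbf x'}\operatorname{sgn}(f(\mathbf x)-f(\mathbf x')),\qquad G_t(\mathbf z)=\mathbb E_{\boldsymbol\zeta}F(\boldsymbol\mu+A\mathbf z+e^{-t}\boldsymbol\zeta),\qquad G=G_0.$$

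These functions take values in $[-1,1]$, and $G(\mathbf z)=\mathbb E[s\mid\mathbf z]$. Multiplying $\boldsymbol\zeta$ by $e^{-t}$ shifts $u$ by $t$, which changes its law by at most $t/K$ in total variation. Hence $|G_t-G|\le2t/K=\gamma t$.

Put $\mathbf z^{(t)}=\mathbf v+e^{-t}(\mathbf z-\mathbf v)$, so that $\mathbf x^{(t)}=\boldsymbol\mu+A\mathbf z^{(t)}+e^{-t}\boldsymbol\zeta$. Let $\phi$ be the standard Gaussian density and $\rho=\psi\phi$. Using $\mathbb E\psi\le2$ and a change of variables,

$$\begin{aligned}J(t)&\le\int\rho(\mathbf z)\big(G(\mathbf z)-G(\mathbf z^{(t)})\big)\,d\mathbf z+2\gamma t\\&=\int G(\mathbf z)\Big(\rho(\mathbf z)-e^{nt}\rho\big(\mathbf v+e^t(\mathbf z-\mathbf v)\big)\Big)\,d\mathbf z+2\gamma t.\end{aligned}$$

The function $\rho$ is Lipschitz and is smooth off a hyperplane. Both $\rho$ and its gradient are bounded by a polynomial times $\phi$. By dominated convergence,

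$$\limsup_{t\downarrow0}\frac{J(t)}t\le-\int G(\mathbf z)\big(n\rho(\mathbf z)+\langle\nabla\rho(\mathbf z),\mathbf z-\mathbf v\rangle\big)\,d\mathbf z+2\gamma.$$

Where $\psi>0$ we have $\nabla\rho=(\lambda\mathbf v-\psi\mathbf z)\phi$. Writing $a=\langle\mathbf v,\mathbf z\rangle$, we find there that

$$\frac{n\rho+\langle\nabla\rho,\mathbf z-\mathbf v\rangle}{\phi}=(1+\lambda a)(n-\|\mathbf z\|^2+a)+\lambda a-\lambda\|\mathbf v\|^2=Q.$$

Where $\psi=0$, the integrand vanishes almost everywhere. Comparing with (6), we get $\mathbb E[GQ\,\mathbf 1_{\psi>0}]\le-2\gamma$. Finally, (5) and the Cauchy–Schwarz inequality give

$$\mathbb E[GQ\,\mathbf 1_{\psi=0}]\le2\sqrt{D/\lambda}\cdot D^{-4}=8D^{-3}\sqrt{\ln D}\le1/D\le\gamma.$$

Adding the two bounds proves $\mathbb E[sQ]=\mathbb E[GQ]\le-\gamma$. □

## 3 Star-Convex Optimization by Comparisons

In this section we solve Problem 1 by Algorithm 2. When a sample beats an independent rival, the algorithm moves the mean toward it and stretches the covariance in its direction. When the sample loses, the algorithm does the opposite. Below, $c>0$ is a sufficiently small absolute constant.

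> **Algorithm 2:** Comparison-based Evolution Strategy (Comparison-ES)
>
> 1. Set $\alpha\leftarrow c\gamma/n$, $\beta\leftarrow2\alpha\lambda$, $T\leftarrow\lceil D/(\beta\gamma)\rceil$.
> 2. Set $\boldsymbol\mu_0\leftarrow\mathbf 0$, $A_0\leftarrow I$, $\mathbf x_{\rm out}\leftarrow\mathbf 0$.
> 3. **For** $t=0,\dots,T-1$:
>    - Draw $(\mathbf x_t,\mathbf z_t)$ and $(\mathbf x_t',\mathbf z_t')$ independently by Sample$(\boldsymbol\mu_t,A_t)$.
>    - Set $s_t\leftarrow O_f^{\rm Comp}(\mathbf x_t,\mathbf x_t')$, and compute $M_t,\kappa_t$ from $\mathbf z_t$ by (4).
>    - Set $\boldsymbol\mu_{t+1}\leftarrow\boldsymbol\mu_t-\alpha s_t\kappa_tA_t\mathbf z_t$ and $A_{t+1}\leftarrow A_t\exp(-\beta s_tM_t/2)$.
>    - Replace $\mathbf x_{\rm out}$ by the better of $\mathbf x_{\rm out}$ and $\mathbf x_t$.
> 4. **Return** $\mathbf x_{\rm out}$.

**Theorem 2.** *For any $\eta\in(0,1/2)$, the best output of $\lceil64\ln(1/\eta)\rceil$ independent runs of Algorithm 2 solves Problem 1 with probability at least $1-\eta$. Each run makes at most*

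$$2T=O\big(n^3\Lambda^2(\Lambda+\log n)^2\log(n\Lambda)\big)=O\big(n^3\log^5(2nB/\epsilon)\big)$$

*comparisons, all within $\mathbb B_{2R}(\mathbf 0)$, and uses $O(n^2T)$ arithmetic operations.*

For the analysis we take $s_t=\operatorname{sgn}(f(\mathbf x_t)-f(\mathbf x_t'))$. By Lemma 7, this almost surely agrees with the oracle until some $f(\mathbf x_t)=0$, and at that point the run has already succeeded. Define

$$P_t=(A_tA_t^\top)^{-1},\qquad\mathbf v_t=A_t^{-1}(\mathbf x^*-\boldsymbol\mu_t),\qquad\Phi_t=\lambda\|\mathbf v_t\|^2-\ln\det P_t.$$

Up to an additive constant, $-\Phi_t/2$ is the log-density of $N(\boldsymbol\mu_t,A_tA_t^\top/\lambda)$ at $\mathbf x^*$. Let $Q_t$ be the quantity (4) in iteration $t$, and let $\mathbb E_t$ denote expectation given all earlier iterations.

The next lemma identifies $\beta s_tQ_t$ as the first-order change in $\Phi_t$. The one after it shows that the perturbation $\boldsymbol\zeta$ keeps the covariance from collapsing.

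**Lemma 2.** *There is an absolute constant $C_1$, independent of $c$, with the following property. If $\lambda\|\mathbf v_t\|^2\le D$, then*

$$\Phi_{t+1}-\Phi_t\le\beta s_tQ_t+r_t,$$

*where $r_t\ge0$ and $\mathbb E_tr_t\le C_1\alpha\beta n$.*

**Lemma 3.** *With probability at least $9/10$, we have $\ln\det P_t\le D/2$ for all $t\le T$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* Let $\theta$ be the first time $t$ at which the state is rich, or $\lambda\|\mathbf v_t\|^2>D$, or $t=T$. Theorem 1 and Lemma 2 apply at every $t<\theta$. Since $\Phi_0\le1$,

$$\Phi_\theta\le1-\beta\gamma\theta+S_1+S_2,$$

where

$$S_1=\sum_{t<\theta}\beta\big(s_tQ_t-\mathbb E_t[s_tQ_t]\big),\qquad S_2=\sum_{t<\theta}r_t.$$

We have $T\le2D/(\beta\gamma)$, and $S_1$ is a stopped sum of martingale differences. Hence

$$\mathbb ES_1^2\le T\beta^2\cdot\frac{4D}\lambda\le\frac{16\alpha D^2}{\gamma}\le16cD^2,\qquad\mathbb ES_2\le TC_1\alpha\beta n\le2C_1cD.$$

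For small enough $c$, Markov's inequality and Lemma 3 show that, with probability at least $1/2$, we have $S_1\le D/8$, $S_2\le D/8$, and $\ln\det P_\theta\le D/2$. On this event,

$$0\le\lambda\|\mathbf v_\theta\|^2=\Phi_\theta+\ln\det P_\theta\le1+\tfrac34D-\beta\gamma\theta.$$

This excludes $\lambda\|\mathbf v_\theta\|^2>D$. It also excludes $\theta=T$, because $\beta\gamma T\ge D$.

Thus, with probability at least $1/2$, the run reaches a rich state at a time $\theta<T$. The fresh sample $\mathbf x_\theta$ is then $\epsilon$-optimal with conditional probability more than $1/32$. A run therefore succeeds with probability at least $1/64$, which gives the stated guarantee for repeated runs.

The query bound follows from $T=O(nD^2\ln D/\gamma^2)$. The update of $A_t$ is a rescaling plus a rank-one correction,

$$A_{t+1}=e^{\beta s_t/2}\Big(A_t+\big(e^{-\beta s_t\|\mathbf z_t\|^2/2}-1\big)\frac{A_t\mathbf z_t\mathbf z_t^\top}{\|\mathbf z_t\|^2}\Big),$$

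so each iteration takes $O(n^2)$ operations. □

Comparisons are unchanged by strictly increasing transformations of $f$. The theorem therefore also covers the following class, which contains the $a$-quasar-convex functions of Hinder et al. (2020) and does not require differentiability.

**Corollary 1.** *Suppose that the factor $t$ on the right side of (1) is replaced by $t^a$ for a known $a\in(0,1]$. Then Problem 1 can be solved with probability $2/3$ using $O(n^3a^{-4}\log^5(2nB/(a\epsilon)))$ comparisons.*

*Proof.* Apply Theorem 2 to the star-convex function $(f-f^*)^{1/a}$, with $B^{1/a}$ and $\epsilon^{1/a}$ in place of $B$ and $\epsilon$. □

## 4 Lower Bound for Star-Convex Optimization by Evaluations

In this section we show that exact function values cannot improve the exponent in Theorem 2. Two evaluations answer one comparison, so the bound also applies to comparisons.

**Theorem 3.** *There is an absolute constant $c'>0$ such that the following holds for all sufficiently large $n$ and all $B/\epsilon\ge n^{12}$. If a randomized algorithm solves Problem 1 with probability at least $2/3$ on every continuous instance, then it makes at least $c'n^3/\log n$ evaluations in the worst case. The evaluations may be made anywhere in $\mathbb R^n$.*

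### 4.1 The hard functions

Let $m=\lfloor n/2\rfloor$ and write $\mathbf x=(\mathbf p,\mathbf q)$ with $\mathbf p,\mathbf q\in\mathbb R^m$. If $n$ is odd, there is one further coordinate, which is zero at $\mathbf x^*$ and is ignored by $h$ and $g$ below. Set

$$\sigma=1/\log_2m,\qquad\delta=m^{-7},\qquad\omega=m^{-2},\qquad\mathcal N(\mathbf r)=\Big(\frac1m\sum_{i=1}^m|r_i|^\sigma\Big)^{1/\sigma}.$$

Draw $\mathbf y$ uniformly from the unit sphere of $\mathbb R^m$. Independently, draw an $m\times m$ matrix $W$ whose rows $\mathbf w_i$ are independent standard Gaussian vectors conditioned on $\|\mathbf w_i\|^2\le2m$. Let

$$\mathbf x^*=(\mathbf y,W\mathbf y),\qquad h(\mathbf x)=\max\{\mathcal N(\mathbf q-W\mathbf p),\ \delta\|\mathbf p-\mathbf y\|\}.$$

For a continuous function $\Xi\colon\mathbb R^n\to[-\ln m,\ln m]$, to be chosen later, define $f(\mathbf x^*)=0$ and

$$f(\mathbf x)=h(\mathbf x)\exp\Big(\Xi\Big(\frac{\mathbf x-\mathbf x^*}{\|\mathbf x-\mathbf x^*\|}\Big)\Big)\qquad(\mathbf x\ne\mathbf x^*).\tag{7}$$

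This function is continuous, nonnegative, and positively homogeneous of degree one about $\mathbf x^*$. Hence it is star-convex. For large $m$, we have $\|\mathbf x^*\|\le2m$ and $f\le m^3$ on $\mathbb B_{4m}(\mathbf 0)$.

Call $\mathbf x$ a *hit* if $\|\mathbf p-\mathbf y\|<1/2$. Every other point has $f(\mathbf x)\ge\delta/(2m)>m^{-9}$. By rescaling, it suffices to prove Theorem 3 for $R=2m$, $B\ge m^3$, and $\epsilon=m^{-9}$. A successful algorithm must then output a hit.

### 4.2 Reduction to a noisy experiment

Fix an algorithm. We may assume that it queries exactly $T$ distinct points, one of which is its output. Suppose that $T\le c''m^3/\log_2m$ for a small absolute constant $c''$. Define

$$d(\mathbf p)=\max\{\|\mathbf p-\mathbf y\|,1/2\},\qquad g(\mathbf x)=\ln\max\{\mathcal N(\mathbf q-W\mathbf p),\ \delta\,d(\mathbf p)\}.$$

Then $g=\ln h$ away from hits, and

$$(1+\|\mathbf p\|)/5\le d(\mathbf p)\le1+\|\mathbf p\|.\tag{8}$$

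In the *noisy experiment*, the $t$-th query is answered by $\exp(g(\mathbf x_t)+\xi_t)$, where the $\xi_t$ are independent standard Gaussians.

Call a query a *tube query* if $\mathcal N(\mathbf q-W\mathbf p)\le\delta(1+\|\mathbf p\|)$. By (8), the value of $g$ at any other query does not depend on $\mathbf y$. Write $\bar{\mathbf p}=\mathbf p/(1+\|\mathbf p\|)$. A tube query is a *pivot* if its $\bar{\mathbf p}$ has distance more than $\omega$ from the span of the vectors $\bar{\mathbf p}$ of earlier pivots. Let $k=\lfloor m/160\rfloor$.

**Lemma 4.** *In the noisy experiment, the probability of at least $4k$ pivots is at most $0.1$.*

**Lemma 5.** *In the noisy experiment, the probability that there is a hit and there are fewer than $4k$ pivots is at most $0.1$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 3.* By Lemmas 4 and 5, the noisy experiment has a hit with probability at most $0.2$. We choose a random $\Xi$ so that exact evaluations of (7) imitate this experiment.

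First, in the noisy experiment, $\mathbf x^*$ almost surely lies on no line through two queries. To see this, note that the joint law of $(\mathbf y,W)$, the random seed, and the answers is absolutely continuous with respect to the law in which the answers are just $e^{\xi_t}$. Under the latter law the queries are independent of $W\mathbf y$, which has a density on $\mathbb R^m$. So the event has probability zero under both laws. In particular, the $T$ directions $(\mathbf x_t-\mathbf x^*)/\|\mathbf x_t-\mathbf x^*\|$ are almost surely distinct. Choose $\ell>0$ so small that, with probability at least $0.99$, their pairwise distances all exceed $\ell\sqrt n$.

Partition $\mathbb R^n$ into cubes of side $\ell$, with a uniformly random shift. Give each cube an independent standard Gaussian label, clipped to $[-\ln m,\ln m]$. On each cube, let $\Xi$ be its label times a continuous bump with values in $[0,1]$. The bump vanishes on the boundary and equals 1 on all but a fraction $m^{-4}$ of the cube.

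Reveal the label of a cube when a query direction first enters it, using the clipped value of $\xi_t$. This couples the exact run with the noisy experiment. The two runs make the same queries up to and including the first hit, unless one of the following occurs in the noisy experiment:

- Two directions lie in the same cube. This has probability at most $0.01$.
- A direction lies where the bump is not 1. This has probability at most $Tm^{-4}$, because the noisy experiment is independent of the shift.
- Some $|\xi_t|$ exceeds $\ln m$. This has probability at most $2Te^{-(\ln m)^2/2}$.

For large $m$, the exact run therefore has a hit with probability less than $1/4$. Hence the algorithm succeeds with probability less than $1/4$ on some fixed function of the form (7). □

## A Auxiliary Lemmas

### A.1 Extension outside a ball

**Lemma 6.** *Let $f$ be an instance of Problem 1 with $R=1$ and $f^*=0$, and let $\tilde f$ be its modification (2). Then $\tilde f$ is star-convex about $\mathbf x^*$. A comparison for $\tilde f$ needs at most one comparison for $f$, within $\mathbb B_2(\mathbf 0)$. Every $\epsilon$-optimal point of $\tilde f$ is $\epsilon$-optimal for $f$.*

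*Proof.* Points outside $\mathbb B_2(\mathbf 0)$ have value more than $4B$. They are worse than all points inside and are ordered by their norms. This proves the last two claims.

Condition (1) needs checking only for $\|\mathbf x\|>2$. Let $\mathbf x(t)=\mathbf x^*+t(\mathbf x-\mathbf x^*)$, and let $t_0\in(0,1)$ satisfy $\|\mathbf x(t_0)\|=2$. For $t\ge t_0$,

$$t\frac d{dt}\|\mathbf x(t)\|^2=2\langle\mathbf x(t),\mathbf x(t)-\mathbf x^*\rangle\ge2\|\mathbf x(t)\|^2-2\|\mathbf x(t)\|\ge\|\mathbf x(t)\|^2.$$

Thus $\|\mathbf x(t)\|^2/t$ is nondecreasing on $[t_0,1]$, and $B\|\mathbf x(t)\|^2\le t\tilde f(\mathbf x)$ there. For $t\le t_0$,

$$\tilde f(\mathbf x(t))\le\frac t{t_0}f(\mathbf x(t_0))\le\frac t{t_0}B\|\mathbf x(t_0)\|^2\le t\tilde f(\mathbf x).\qquad\square$$

### A.2 Absence of ties

**Lemma 7.** *If $\mathbf x,\mathbf x'$ are independent samples from a state, then $\Pr[f(\mathbf x)=f(\mathbf x')>0]=0$.*

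*Proof.* By (1), a level set $\{f=a\}$ with $a>0$ meets each ray from $\mathbf x^*$ at most once. Integration in polar coordinates shows that it has Lebesgue measure zero. Since $\mathbf x$ has a density, the claim follows by conditioning on $\mathbf x'$. □

## B Proof Details of Star-Convex Optimization by Comparisons

We omit the iteration index and write $Y=1+\|\mathbf z\|^2$. Then $\|M\|\le Y$ and $|\kappa|\le2+Y/n$. Since $\beta\le1/(8n)$,

$$\mathbb Ee^{2\beta Y}=e^{2\beta}(1-4\beta)^{-n/2}\le2.$$

The Cauchy–Schwarz inequality therefore gives, for each fixed $j\ge0$,

$$\mathbb E[Y^je^{\beta Y}]=O(n^j).\tag{9}$$

Let $E=e^{\beta sM}-I-\beta sM$. The scalar inequality $0\le e^a-1-a\le a^2e^{|a|}$ implies $0\preceq E\preceq\beta^2e^{\beta Y}M^2$. By rotation invariance, $\mathbb E[e^{\beta Y}M^2]$ is a multiple of $I$. Its trace is $O(n^2)$ by (9), since $\operatorname{tr}M^2\le Y^2+n$. Hence, for an absolute constant $C_2$,

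$$\mathbb E_tE\preceq C_2\beta^2nI.\tag{10}$$

### B.1 Proof of Lemma 2

Let $\mathbf d=\alpha s\kappa\mathbf z$. The updates give

$$\mathbf v_{t+1}=e^{\beta sM/2}(\mathbf v+\mathbf d),\qquad\ln\det P_{t+1}=\ln\det P_t+\beta s\operatorname{tr}M.$$

Expanding $\|\mathbf v_{t+1}\|^2$ and using $\beta=2\alpha\lambda$, we obtain

$$\Phi_{t+1}-\Phi_t=\beta sQ+\lambda\Big(\mathbf v^\top E\mathbf v+2\mathbf v^\top(e^{\beta sM}-I)\mathbf d+\mathbf d^\top e^{\beta sM}\mathbf d\Big).$$

The vector $\mathbf z$ is an eigenvector of $M$, and $|e^a-1|\le|a|e^{|a|}$. So the term following $\beta sQ$ is at most

$$r_t:=\lambda\Big(\mathbf v^\top E\mathbf v+2\alpha\beta Ye^{\beta Y}|\kappa|\,|\langle\mathbf v,\mathbf z\rangle|+\alpha^2\kappa^2Ye^{\beta Y}\Big)\ge0.$$

Given $\|\mathbf z\|$, the mean of $|\langle\mathbf v,\mathbf z\rangle|$ is at most $\|\mathbf v\|\sqrt{Y/n}$. By (9) and (10),

$$\mathbb E_tr_t=O\big(\lambda n(\beta^2\|\mathbf v\|^2+\alpha\beta\|\mathbf v\|+\alpha^2)\big).$$

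Finally, $\beta\|\mathbf v\|=2\alpha\lambda\|\mathbf v\|\le\alpha/2$. Hence $\mathbb E_tr_t=O(\lambda n\alpha^2)=O(\alpha\beta n)$. □

### B.2 Proof of Lemma 3

For the current state, define $F$ and $G$ as in the proof of Theorem 1; these definitions need no assumption on the state. Let $H(\mathbf x)=\mathbb E F(\mathbf x+\boldsymbol\zeta)$, so that $G(\mathbf z)=H(\boldsymbol\mu+A\mathbf z)$. Write $\boldsymbol\zeta=\tau\boldsymbol\xi$, where $\tau^{-2}\le36ne^{2K}$. Since $|F|\le1$, the function $H$ is smooth and

$$\nabla^2H(\mathbf x)=\mathbb E\big[\tau^{-2}F(\mathbf x+\tau\boldsymbol\xi)(\boldsymbol\xi\boldsymbol\xi^\top-I)\big]\preceq72ne^{2K}I.$$

Gaussian integration by parts gives

$$\mathbb E_t[sM]=\mathbb E[G(\mathbf z)M]=A^\top\,\mathbb E\big[\nabla^2H(\boldsymbol\mu+A\mathbf z)\big]\,A.$$

Since $P_{t+1}=A^{-\top}(I+\beta sM+E)A^{-1}$, inequality (10) yields

$$\mathbb E_tP_{t+1}\preceq(1+a)P_t+bI,\qquad a=C_2\beta^2n,\quad b=72\beta ne^{2K}.$$

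From $T\le2D/(\beta\gamma)$ and $n/\gamma\le D$ we get, for small $c$,

$$aT\le4C_2c\lambda D\le1,\qquad bT\le144D^2e^{2K}.$$

The process $(1+a)^{-t}\operatorname{tr}(P_t)/n+(T-t)b$ is a nonnegative supermartingale for $0\le t\le T$, with initial value $1+bT$. By the maximal inequality, with probability at least $9/10$,

$$\operatorname{tr}(P_t)/n\le10e(1+bT)\le4000D^2e^{2K}\qquad\text{for all }t\le T.$$

By (3), $\ln(4000D^2)\le4(K+\ln n)$. The arithmetic–geometric mean inequality then gives

$$\ln\det P_t\le n\ln\big(\operatorname{tr}(P_t)/n\big)\le6n(K+\ln n)\le D/2.\qquad\square$$

## C Proof Details of the Lower Bound

Both proofs use the following consequence of the chain rule for relative entropy. Suppose that two experiments have the same law of $(\mathbf y,W)$ and the seed, and that each logarithmic answer is conditionally Gaussian with variance 1. If their conditional means differ by at most $\Delta$ on every history, then the relative entropy between the experiments is at most $T\Delta^2/2$.

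### C.1 Proof of Lemma 4

Fix a row $i$, and let $g_i$ be the function $g$ with $\mathbf w_i$ replaced by $\mathbf 0$. We have

$$g(\mathbf x)=\frac1\sigma\ln\max\Big\{\frac1m\sum_j|q_j-\langle\mathbf w_j,\mathbf p\rangle|^\sigma,\ (\delta\,d(\mathbf p))^\sigma\Big\}.$$

Since $a\mapsto|a|^\sigma$ is subadditive, the replacement changes the $i$-th summand by at most $(\sqrt{2m}\|\mathbf p\|)^\sigma$. The map $a\mapsto\ln\max\{a,b\}$ is $(1/b)$-Lipschitz. Using (8), we get for every $\mathbf x$ and large $m$ that

$$|g(\mathbf x)-g_i(\mathbf x)|\le\frac1{\sigma m}\Big(\frac{5\sqrt{2m}}\delta\Big)^\sigma\le\frac{m^{8\sigma}}{\sigma m}=\frac{256\log_2m}m.$$

Let $\mathbb P$ be the law of the noisy experiment, and let $\mathbb P_i$ be its law when $g_i$ is used in place of $g$. Then

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le2^{15}\,T\,\frac{(\log_2m)^2}{m^2}\le2^{15}c''m\log_2m.\tag{11}$$

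Say that a query *fits row $i$* if $|q_i-\langle\mathbf w_i,\mathbf p\rangle|\le m\delta(1+\|\mathbf p\|)$. Let $\mathcal E_i$ be the event that some subsequence of $k$ queries has both of the following properties:

- Every query in it fits row $i$.
- Every $\bar{\mathbf p}$ in it has distance more than $\omega$ from the span of its predecessors in the subsequence.

Under $\mathbb P_i$, the queries are independent of $\mathbf w_i$. Fix a subsequence with the second property, and suppose first that $\mathbf w_i$ is an unconditioned Gaussian. Given the preceding inner products, each $\langle\mathbf w_i,\bar{\mathbf p}\rangle$ is Gaussian with standard deviation more than $\omega$. It falls in a prescribed interval of length $2m\delta$ with probability at most $m\delta/\omega=m^{-4}$. Conditioning on $\|\mathbf w_i\|^2\le2m$ at most doubles any probability. A union bound over subsequences gives

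$$\mathbb P_i(\mathcal E_i)\le2T^km^{-4k}\le2m^{-k}.$$

By (11) and the data-processing inequality, for small $c''$ and large $m$,

$$\mathbb P(\mathcal E_i)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)+\ln2}{k\ln m-\ln2}\le0.03.$$

Because $2^{1/\sigma}=m$, Markov's inequality shows that every tube query fits at least half of the rows. Suppose there are at least $4k$ pivots. Let $\pi$ be the fraction of rows that are fitted by at least $k$ of the first $4k$ pivots. Double counting gives $\frac12\le\pi+\frac{1-\pi}4$, so $\pi\ge1/3$. Every subsequence of the pivots has the second property above, so $\mathcal E_i$ holds for each of these rows. Hence

$$\mathbb P(\text{at least }4k\text{ pivots})\le\frac3m\sum_{i=1}^m\mathbb P(\mathcal E_i)\le0.09.\qquad\square$$

### C.2 Proof of Lemma 5

We modify the experiment so that it accesses $\mathbf y$ through one linear measurement per pivot. At a tube query, let $\Pi$ be the orthogonal projection onto the span of the vectors $\bar{\mathbf p}$ of all pivots so far, including the current query if it is one. Answer using $\tilde d$ in place of $d$, where

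$$\tilde d(\mathbf p)^2=\max\{\|\mathbf p\|^2+1-2\langle\Pi\mathbf p,\mathbf y\rangle,\ 1/4\}.$$

By the definition of a pivot, $\|\mathbf p-\Pi\mathbf p\|\le\omega(1+\|\mathbf p\|)$. Together with (8) and $d\ge1/2$, this gives

$$|\tilde d^2-d^2|\le2\omega(1+\|\mathbf p\|)\le20\omega d^2.$$

So $|\ln\tilde d-\ln d|\le20\omega$ for large $m$. The relative entropy between the two experiments is at most $200T\omega^2\le200/m$. By Pinsker's inequality, their total variation distance is at most $10/\sqrt m$.

In the modified experiment, condition on $W$, the seed, and the noise, and stop if a $4k$-th pivot appears. The run is now a deterministic procedure that adaptively measures $\mathbf y$ along at most $4k$ orthonormal directions, obtained from the pivots by Gram–Schmidt. Add measurements at the end so that there are exactly $4k$. Their results determine all queries of the stopped run.

By rotation invariance, these results are distributed as $4k$ fixed coordinates of $\mathbf y$. Given the results, the unmeasured component $\mathbf y_\perp$ has a uniformly random direction in a subspace of dimension $m-4k$. Markov's inequality gives

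$$\Pr[\|\mathbf y_\perp\|^2<1/2]\le8k/m\le0.05.$$

For a uniform unit vector $\mathbf u\in\mathbb R^N$ and a fixed unit vector $\mathbf e$, we have $\Pr[\langle\mathbf u,\mathbf e\rangle^2\ge1/2]\le2e^{-N/4}$ (Ball, 1997, Lemma 2.2). Let $\mathbf p_\perp$ be the component of a query in the unmeasured subspace. Except with probability $2Te^{-(m-4k)/4}$, every query satisfies

$$\|\mathbf p-\mathbf y\|^2\ge\|\mathbf p_\perp-\mathbf y_\perp\|^2\ge\|\mathbf y_\perp\|^2/2.$$

If also $\|\mathbf y_\perp\|^2\ge1/2$, there is no hit. The probability in the lemma is therefore at most

$$0.05+2Te^{-(m-4k)/4}+10/\sqrt m,$$

which is at most $0.1$ for large $m$. □
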